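\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{procedure}{Procedure}
\theoremstyle{remark}
\newtheorem{clm}{Claim}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Y}{\mathcal Y}
\newcommand{\N}{\mathcal N}

\begin{document}

\title{\bf How Much Regret Is Needed to Market Products\\ with Negative Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller approaches the $n$ consumers of a connected social network one at a time. Each buys whichever of two products is rarer among her neighbors, and ties go to the slightly better product. Cao, Chen and Wang showed that the seller can always sell $n/3$ units of the worse product, and about $\sqrt n$ units if nobody may regret her purchase. We ask how much regret large sales require.

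We prove that $\lfloor n/2\rfloor$ units can always be sold while only consumers with evenly split neighborhoods regret. This number is best possible even if regret is ignored. The reason is a structural theorem: every connected network has two schedules that both produce maximum cuts and that give opposite decisions to all consumers, except possibly one chosen in advance. With locally maximum cuts in place of maximum cuts, we find such a pair in polynomial time. This gives a $2$-approximation of the maximum profit, and unless P${}={}$NP no smaller constant is possible when regret is confined to ties. Although the regret can be mild, it cannot be rare: a linear sales guarantee needs a linear number of regretful consumers.
\end{abstract}

\section{Introduction}

When a product loses its appeal as more of one's friends own it, what a consumer buys depends on when she is asked. Suppose that a seller offers two such products, $\Y$ and $\N$, and that $\Y$ is slightly better. To sell $\N$ to a consumer, the seller must approach her at a moment when $\Y$ is more common than $\N$ among her neighbors. Later sales may undo this majority, and then she regrets her purchase.

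How much regret must the seller cause in order to sell $\N$ in quantity? The question has two parts: how severe the regret has to be, and how many consumers have to suffer it. We show that in a connected network the mildest kind of regret suffices for the best possible sales guarantee, but that linearly many consumers may have to suffer it.

\bigskip\noindent{\bf Motivation and related work}\quad
Chierichetti, Kleinberg and Panconesi \cite{ckp} studied how to order the decisions of consumers who follow their neighbors; see \cite{hms,msw} for variants. The model with negative externalities is due to Cao, Chen and Wang \cite{ccw}, and a related pricing problem is treated in \cite{cchw}. It is shown in \cite{ccw} that maximizing the sales of either product is NP-hard, and that $n/2$ units of $\Y$ can be sold without any regret. For $\N$, that paper gives two very different guarantees. If regret is ignored, $n/3$ units can be sold, by an $O(n^2)$-time $3$-approximation algorithm. If regret is forbidden, $\max\{\sqrt{n+1}-1,(n-\alpha)/2\}$ units can be sold, where $\alpha$ is the independence number. We know of no earlier improvement of the bound $n/3$, and of no study of the range between ignoring regret and forbidding it.

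We use two ideas from \cite{ccw}. One is to build two schedules with opposite decisions side by side. The construction there leaves out an independent set, which may be large. The other is to enlarge a cut that cannot be scheduled by reversing its unscheduled part.

The closest results outside this model concern \emph{strict majority dynamic monopolies}. These are seed sets that activate the whole graph when a node becomes active once more than half of its neighbors are. Chang and Lyuu \cite{cl} found one of size at most $\lceil n/2\rceil$ in every connected graph, by moving tied nodes across a locally maximum cut under the guidance of distances to a fixed root. Khoshkhah, Soltani and Zaker \cite{ksz} obtained $n/2$ when some degree is odd, using an ordering with one prescribed exceptional node. Our use of a root follows these papers. Their seeds, however, are simply chosen, whereas every one of our buyers has to be induced by her predecessors. Our results imply their two bounds (Remark~\ref{rem:dynamo}).

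\bigskip\noindent{\bf Model formulation}\quad
The network is a simple undirected graph $G=(V,E)$ with $n\ge2$ nodes (consumers) and $m$ links. Unless stated otherwise, $G$ is connected.

\medskip\noindent{\em Scheduling.}\quad
A \emph{schedule} is an ordering of $V$. In her turn, a consumer buys $\N$ if strictly more of her earlier neighbors have bought $\Y$ than $\N$. Otherwise she buys $\Y$. This is the greedy rule for the maximum cut problem with a fixed way of breaking ties. We write $+1$ for $\Y$ and $-1$ for $\N$, and call any $x\in\{\pm1\}^V$ a \emph{cut}. Its \emph{size} is the number of links whose ends have different values. The \emph{outcome} of a schedule is the cut formed by the decisions.

\medskip\noindent{\em Regret.}\quad
Given values $x_u$ on a set $S\subseteq V$, put
\[
f_S(v)=\sum_{u\in S:\,uv\in E}x_u,\qquad f(v)=f_V(v).
\]
Consumer $v$ is \emph{tied} if $f(v)=0$. She \emph{regrets} her decision in an outcome $x$ if she would decide differently on seeing all the other decisions. This happens in two ways. If $x_vf(v)>0$, she owns the same product as most of her neighbors. If she is tied and $x_v=-1$, she has a \emph{tie regret}. In that case she loses only the small intrinsic advantage of $\Y$ over $\N$.

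As in \cite{ccw}, a schedule is \emph{regret-proof} if nobody regrets. We call it \emph{nearly regret-proof} if all regrets are tie regrets. Equivalently, its outcome is a \emph{locally maximum} cut: $x_vf(v)\le0$ for all $v$.

\medskip\noindent{\em Mirror pairs.}\quad
Two schedules form a \emph{mirror pair with root} $\rho\in V$ if every consumer other than $\rho$ makes opposite decisions in them, and $\rho$ either does so too or is last and tied in both. The second alternative requires $\rho$ to have even degree. In either case $\rho$ buys $\Y$ in at least one of the schedules.

\bigskip\noindent{\bf Results and contribution}\quad
Our main result is that every connected network has, for every root, a mirror pair both of whose outcomes are maximum cuts. A mirror pair of nearly regret-proof schedules can be found in polynomial time (Theorem~\ref{thm:main}). One schedule of such a pair sells at least $\lfloor n/2\rfloor$ units of $\N$, which is optimal for the complete graph. Thus, on connected networks, allowing tie regrets gives a better guarantee than the $n/3$ previously known with unrestricted regret. If regret is ignored, $\lfloor n/2\rfloor$ is reached in linear time (Theorem~\ref{thm:linear}).

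The main result gives a nearly regret-proof $2$-approximation of the maximum profit, even for nonnegative profits that depend on the consumer (Theorem~\ref{thm:approx}). Unless P${}={}$NP, the factor $2$ is optimal for nearly regret-proof schedules. It is also optimal for the regret-proof sales of $\Y$, for which it was achieved in \cite{ccw} (Theorem~\ref{thm:hard}).

Finally, suppose that at most $r$ consumers may regret. For nearly regret-proof schedules, the number of units of $\N$ that can be guaranteed on all connected networks is
\[
\min\{r,\lfloor n/2\rfloor\}+O(\sqrt n).
\]
For arbitrary schedules and $1\le r\le n$ it is at most $17\sqrt{rn}$ (Theorems~\ref{thm:budget} and~\ref{thm:many}).

\section{Maximization}\label{sec:max}

In this section we ignore regret. Let $A\subseteq V$, and let $x$ take values $\pm1$ on $A$. We call $A$ \emph{reversible} if it has two orderings in which the consumers of $A$ make the decisions $x|_A$ and $-x|_A$, respectively. Both of our algorithms grow a reversible set by adding stars. The next lemma extends the node and edge steps of \cite[Algorithm~1]{ccw}.

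\begin{lemma}\label{lem:star}
Let $A$ be reversible, let $u\notin A$ have a value $x_u=\pm1$, and let $W$ be a possibly empty independent set of neighbors of $u$ outside $A$. Suppose that $f_A(w)=0$ and $x_w=-x_u$ for all $w\in W$, and that
\begin{equation}\label{eq:ready}
x_uf_A(u)<0,\qquad\text{or}\qquad f_A(u)=0\ \text{ and }\ W\ne\emptyset.
\end{equation}
Then $A\cup\{u\}\cup W$ is reversible, and its orderings are obtained by extending those of $A$.
\end{lemma}

\begin{proof}
If $x_uf_A(u)<0$, append $u$ and then $W$ to both orderings. Consumer $u$ decides $x_u$ in the first and $-x_u$ in the second. For each $w\in W$, the earlier neighbors other than $u$ cancel, so $w$ decides against $u$.

Suppose that $f_A(u)=0$ and $W\ne\emptyset$. To the ordering in which $u$ should buy $\Y$, append $u$ and then $W$. She buys $\Y$ by the tie rule, and all of $W$ buy $\N$. To the other ordering, append $W$ and then $u$. Now all of $W$ buy $\Y$ by the tie rule, and $u$ buys $\N$.
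\end{proof}

In the following algorithm, a consumer who cannot yet be added to $A$ waits in a set $Z$ until her next neighbor is examined.

\begin{algorithm}\label{alg:linear}
{\em Input}: Connected network $G$ and root $\rho$. {\em Output}: A mirror pair with root $\rho$.
\end{algorithm}
\hrule
\begin{enumerate}
\item $A\leftarrow\emptyset$, $Z\leftarrow\emptyset$.
\item {\bf For} each $u\in V$, in order of nonincreasing distance from $\rho$, let $W$ be the set of neighbors of $u$ in $Z$, and {\bf do}
\begin{enumerate}
\item {\bf If} $f_A(u)=0$ and $W=\emptyset$, {\bf then} add $u$ to $Z$.
\item {\bf Else} set $x_u\leftarrow-1$ if $f_A(u)>0$, and $x_u\leftarrow+1$ otherwise. Give the nodes of $W$ the value $-x_u$, remove them from $Z$, and add $\{u\}\cup W$ to $A$.
\end{enumerate}
\item Output the two orderings of $A$, with $\rho$ appended if $\rho\notin A$.
\end{enumerate}
\hrule

\begin{theorem}\label{thm:linear}
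For a connected network, Algorithm~\ref{alg:linear} finds a mirror pair with root $\rho$ in $O(m)$ time. In any mirror pair, one of the schedules has at least $\lfloor n/2\rfloor$ decisions of $\N$, and at least $\lceil n/2\rceil$ if the root has odd degree.
\end{theorem}

\begin{proof}
Throughout, $A$ is reversible, $Z$ is independent, and $f_A$ vanishes on $Z$. Step 2(a) clearly preserves this. Step 2(b) does so by Lemma~\ref{lem:star}, and because the nodes that remain in $Z$ have no neighbor in $\{u\}\cup W$. Every node other than $\rho$ has a neighbor that is examined later, so in the end $Z\subseteq\{\rho\}$. If $\rho\in Z$, then she is last and tied in both schedules. Examining a node takes time proportional to its degree.

The two schedules of a mirror pair have at least $n-1$ decisions of $\N$ between them, and exactly $n$ if the root has odd degree. The second assertion follows.
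\end{proof}

On a complete graph the decisions of every schedule alternate, starting with $\Y$. So $\lfloor n/2\rfloor$ is best possible for every $n$, and the exception at the root cannot be dropped in general.

\begin{remark}
The bound $n/3$ is described as tight in \cite{ccw}, with triangles linked by a path as the example. Theorem~\ref{thm:linear} shows that no connected example with $n>3$ exists. In that network, the seller can first ask the two nodes of degree two in each triangle, and then proceed along the path. This sells $\lfloor n/2\rfloor$ units of $\N$. For a network with components of orders $n_1,n_2,\ldots$, our bound is $\sum_i\lfloor n_i/2\rfloor$, and $n/3$ is indeed tight for triangles that are \emph{not} linked.
\end{remark}

\begin{remark}\label{rem:dynamo}
The buyers of $\Y$ in any schedule form a strict majority dynamic monopoly. Indeed, activate the buyers of $\N$ in reverse order. When $v$ is reached, all her later neighbors and more than half of her earlier ones are active. So Theorem~\ref{thm:linear} implies the bounds of \cite{cl,ksz} quoted in the introduction.
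\end{remark}

\section{Nearly regret-proof schedules}\label{sec:near}

Algorithm~\ref{alg:linear} has no control over the cut it produces. On the other hand, we cannot simply fix a maximum cut and then schedule it. For example, take several triangles that share one node. Giving $\Y$ to that node and $\N$ to all others defines a maximum cut, but no schedule sells $\N$ to both outer nodes of any triangle. We therefore modify the cut while the schedules are being built, without changing its size.

\subsection{Partial cuts}

A \emph{partial cut} is a vector $x\in\{-1,0,1\}^V$. The value $0$ will mark waiting consumers. Put
\[
\Phi(x)=-\sum_{uv\in E}x_ux_v .
\]
For a cut, $\Phi$ is twice its size minus $m$. The following facts are immediate.
\begin{itemize}
\item[(F1)] Negating $x$ on a set $S$ changes $\Phi$ by $2\sum_{v\in S}x_vf_{V\setminus S}(v)$.
\item[(F2)] If $W$ is independent and $f$ vanishes on $W$, then $\Phi$ does not depend on the values on $W$.
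\end{itemize}

Fix a root $\rho$ and an initial cut $y$. We maintain a partial cut $x$ and a partition of $V$ into a set $A$ of scheduled nodes, a set $Z=\{v:x_v=0\}$ of waiting nodes, and the set $U$ of remaining nodes. The root is never in $Z$.

Write $d(u)$ for the degree of $u$ and $d_S(u)$ for its number of neighbors in $S$. For $u\in U$, let $o(u)$ be the number of its neighbors with value $-x_u$. The \emph{slack} of $u$ is
\begin{equation}\label{eq:slack}
s(u)=2o(u)-d(u)=-x_uf(u)-d_Z(u).
\end{equation}
A node $u\in U\setminus\{\rho\}$ is \emph{critical} if $s(u)\le0$. Critical nodes are in danger of ending up tied with no unscheduled neighbor, at which point they can no longer join $A$. We protect them by keeping them connected to the root. The \emph{depth} of $u\in U$ is its distance from $\rho$ in the induced subgraph $G[U]$. It is infinite if there is no such path, and in particular if $\rho\notin U$. The invariants are as follows.
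\begin{itemize}
\item[(I1)] $A$ is reversible, and $\Phi(x)=\Phi(y)$.
\item[(I2)] $Z$ is independent. Every $z\in Z$ satisfies $f_A(z)=f(z)=0$ and has a neighbor in $U$.
\item[(I3)] Every critical node has finite depth.
\end{itemize}

Let $u\in U$, and let $W$ be its set of neighbors in $Z$. We call $u$ \emph{ready} if (\ref{eq:ready}) holds. We use three operations.
\begin{itemize}
\item {\sc Fix} $u$: give the nodes of $W$ the value $-x_u$, and move $\{u\}\cup W$ to $A$.
\item {\sc Turn} $u$: give the nodes of $W$ the value $x_u$, move them to $U$, and then negate $x_u$.
\item {\sc Suspend} $u$: set $x_u\leftarrow0$, and move $u$ to $Z$.
\end{itemize}
If (I2) holds, then (F2), (F1) and (\ref{eq:slack}) show that
\begin{equation}\label{eq:turn}
\text{turning $u$ changes $\Phi$ by }\ 2x_u\bigl(f(u)+|W|x_u\bigr)=-2s(u).
\end{equation}

\subsection{Mirroring a cut}

The following procedure either enlarges the given cut or finds a cut of the same size for which all nodes, except possibly the root, form a reversible set.

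\begin{procedure}\label{proc}
{\em Input}: Connected network $G$, root $\rho$ and cut $y$. {\em Output}: A larger cut, or a cut $x$ of the same size with a reversible set $A\supseteq V\setminus\{\rho\}$.
\end{procedure}
\hrule\medskip
\noindent Start with $x\leftarrow y$, $A\leftarrow\emptyset$, $Z\leftarrow\emptyset$, $U\leftarrow V$. In each iteration, execute only the first step that applies.
\begin{enumerate}
\item {\bf If} some $u\in U$ has $s(u)<0$, {\bf then} {\sc turn} $u$, give the nodes left in $Z$ the value $+1$, and return $x$ as a larger cut.
\item {\bf If} there is a critical node, {\bf then} take a critical node $u$ of maximum depth, and execute the first of the following that applies.
\begin{enumerate}
\item If $x_uf_A(u)>0$, {\sc turn} $u$.
\item If $u$ is ready, {\sc fix} $u$.
\item If turning $u$ would create a critical node deeper than $u$, {\sc turn} $u$.
\item {\sc Suspend} $u$.
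\end{enumerate}
\item {\bf If} some $u\in U$ is ready, {\bf then} {\sc fix} $u$.
\item {\bf If} some $u\in U$ has $f_A(u)\ne0$, {\bf then} negate $x$ on $U$, give the nodes of $Z$ the value $+1$, and return $x$ as a larger cut.
\item {\bf If} some link $uv$ of $G[U]$ has $x_u=-x_v$, {\bf then} move $u$ and $v$ to $A$.
\item Return $x$ and $A$, together with the two orderings of $A$.
\end{enumerate}
\hrule\medskip

We record what is known when the later steps are reached. In Step 2 we have $s(u)=0$, because Step 1 did not apply. Consequently,
\begin{equation}\label{eq:cd}
\text{in Steps 2(c) and 2(d),}\qquad f_A(u)=0,\quad W=\emptyset,\quad f(u)=0.
\end{equation}
In Steps 3--6 there is no critical node. Moreover, if (I2) holds, then
\begin{equation}\label{eq:late}
\text{in Steps 5 and 6,}\qquad f_A\text{ vanishes on }U\quad\text{and}\quad Z=\emptyset.
\end{equation}
Indeed, $f_A$ vanishes on $U$ because Step 4 did not apply. A node of $Z$ would have a neighbor in $U$, and this neighbor would be ready.

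\begin{clm}\label{clm:inv}
(I1)--(I3) hold at the start of every iteration.
\end{clm}

\begin{proof}
They hold initially, (I3) because $G$ is connected. Step 5 preserves (I1) by (\ref{eq:late}) and Lemma~\ref{lem:star} with $W=\{v\}$. It changes no value, so afterwards there is still no waiting node and no critical node.

Every other iteration that does not return applies one of the three operations to a node $u$. A node of $Z\setminus W$ has no neighbor in $\{u\}\cup W$, so the conditions of (I2) continue to hold for it. We will also use the following observation:
\begin{itemize}
\item[$(*)$] If $u$ has finite depth and $v\in U\setminus\{u\}$ is not deeper than $u$, then a shortest path from $\rho$ to $v$ in $G[U]$ avoids $u$.
\end{itemize}

\emph{Fixing (Steps 2(b) and 3).} Invariant (I1) follows from Lemma~\ref{lem:star} and (F2). No node enters $Z$, so (I2) holds. No nonzero value changes, so $o(v)$ does not decrease for any $v$ that stays in $U$. Hence no node becomes critical. After Step 3 there is therefore no critical node. After Step 2(b) the remaining critical nodes have finite depth, by $(*)$ and the choice of $u$.

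\emph{Turning (Steps 2(a) and 2(c)).} The set $A$ and its values are unchanged, and so is $\Phi$, by (\ref{eq:turn}) and $s(u)=0$. No node enters $Z$. Thus (I1) and (I2) hold. No node leaves $U$, so no depth increases. A node that becomes critical either belongs to $W$ or has lost an opposite neighbor, which can only be $u$. In both cases it is adjacent to $u$. Since $u$ stays in $U$ and has finite depth, (I3) holds.

\emph{Suspending (Step 2(d)).} Invariant (I1) follows from (\ref{eq:cd}) and (F2). By (\ref{eq:cd}), the set $Z\cup\{u\}$ is independent and $f_A(u)=f(u)=0$. Since $u\ne\rho$ has finite depth, it has a neighbor in $U$. So (I2) holds.

Let $v$ be critical after the suspension. By $(*)$, it suffices to show that $v$ was not deeper than $u$ beforehand. If $v$ is not adjacent to $u$, or if $v$ and $u$ had the same value, then $o(v)$ has not changed. So $v$ was already critical, and it was not deeper than $u$ by the choice of $u$. Otherwise the suspension has lowered $o(v)$ by one. Since $W=\emptyset$, turning $u$ would also have lowered $o(v)$ by exactly one, and would have left all depths unchanged. So $v$ would have been critical after turning $u$. As $u$ was a deepest critical node and Step 2(c) did not apply, $v$ was again not deeper than $u$.
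\end{proof}

\begin{clm}\label{clm:out}
Steps 1 and 4 return a cut larger than $y$. Step 6 returns a cut of the same size as $y$ with a reversible set $A\supseteq V\setminus\{\rho\}$, and $f(\rho)=0$ if $\rho\notin A$.
\end{clm}

\begin{proof}
In Step 1, turning $u$ increases $\Phi$ by (\ref{eq:turn}). The nodes left in $Z$ still have $f=0$, so by (F2) giving them values does not affect $\Phi$.

In Step 4 no node is ready. Hence $x_uf_A(u)\ge0$ for all $u\in U$, with strict inequality for some $u$. Since $x$ vanishes on $Z$, negating $x$ on $U$ increases $\Phi$ by (F1). Each $z\in Z$ has $f_A(z)=f_U(z)=0$ by (I2), so $f(z)$ remains $0$ and (F2) applies again.

In Step 6, (\ref{eq:late}) holds, and the ends of every link of $G[U]$ have equal values. So $s(u)=-d_U(u)\le0$ for every $u\in U$. As no node is critical, $U\subseteq\{\rho\}$. The rest follows from (I1) and (\ref{eq:late}).
\end{proof}

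\begin{clm}\label{clm:time}
Procedure~\ref{proc} stops after $O(n^4)$ iterations, each of which takes $O(m)$ time.
\end{clm}

\begin{proof}
Let $g$ be the number of nodes $v\in U$ with $x_vf_A(v)<0$. Let $h$ be the maximum depth of a critical node, with $h=0$ if there is none. By (I3), the vector $(|A|,g,|Z|,h)$ lies in $\{0,\ldots,n\}^4$. Every iteration that does not return increases it lexicographically:
\begin{itemize}
\item Steps 2(b), 3 and 5 increase $|A|$.
\item Step 2(a) keeps $A$ and increases $g$, because $u$ is now counted and no other node of $U$ changes its value.
\item Step 2(d) keeps $A$ and $g$, by (\ref{eq:cd}), and increases $|Z|$.
\item Step 2(c) keeps $A$, $g$ and $Z$, by (\ref{eq:cd}), and increases $h$.
\end{itemize}
All sums, slacks and depths needed in one iteration can be computed from scratch in $O(m)$ time.
\end{proof}

\begin{algorithm}\label{alg:main}
{\em Input}: Connected network $G$, root $\rho$ and cut $y$. {\em Output}: A mirror pair of nearly regret-proof schedules with root $\rho$.
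\end{algorithm}
\hrule
\begin{enumerate}
\item Run Procedure~\ref{proc} on $y$. {\bf If} it returns a larger cut, {\bf then} replace $y$ by that cut and repeat this step.
\item Form two schedules from the orderings of $A$, appending $\rho$ if $\rho\notin A$.
\item {\bf If} the outcome $x'$ of one of them has a node $v$ with $x'_vf(v)>0$, {\bf then} let $y$ be $x'$ with the value of $v$ negated, and go to Step 1.
\item Output the two schedules.
\end{enumerate}
\hrule

\begin{theorem}\label{thm:main}
Given a connected network, a node $\rho$ and a cut $y$, Algorithm~\ref{alg:main} finds in $O(m^2n^4)$ time a mirror pair with root $\rho$ whose two outcomes are locally maximum cuts at least as large as $y$. In particular, for every root there is a mirror pair whose two outcomes are maximum cuts.
\end{theorem}

\begin{proof}
By Claim~\ref{clm:out}, the schedules formed in Step 2 are a mirror pair with root $\rho$. Their outcomes agree with $x$ and $-x$, except possibly at $\rho$ when $f(\rho)=0$. By (F2), both have the size of the current cut $y$. By (F1), Step 3 can only replace $y$ by a larger cut. So the procedure is called at most $m+1$ times, and Claim~\ref{clm:time} gives the running time. The final outcomes pass the test in Step 3 and are therefore locally maximum. For the last assertion, start from a maximum cut.
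\end{proof}

Combining this with the second assertion of Theorem~\ref{thm:linear} answers the first part of our question.

\begin{corollary}\label{cor:half}
In every connected network, a nearly regret-proof schedule with at least $\lfloor n/2\rfloor$ decisions of $\N$ can be found in polynomial time. There also exists such a schedule whose outcome is a maximum cut. If some node has odd degree, both statements hold with $\lceil n/2\rceil$.\qed
\end{corollary}

\subsection{Profit}

A mirror pair serves all objectives of the seller at once. Suppose that selling $\Y$ or $\N$ to consumer $v$ earns $c_v(\Y)\ge0$ or $c_v(\N)\ge0$, respectively.

\begin{theorem}\label{thm:approx}
For a connected network with nonnegative profits, one can find in polynomial time a nearly regret-proof schedule that earns at least half of the maximum profit over all schedules.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with every root, and take the best of the $2n$ schedules. Let $\rho$ be the first consumer of an optimal schedule. She buys $\Y$ in that schedule, so the optimum is at most
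\[
c_\rho(\Y)+\sum_{v\ne\rho}\bigl(c_v(\Y)+c_v(\N)\bigr).
\]
The two schedules with root $\rho$ together earn at least this amount.
\end{proof}

The factor $2$ is optimal even when the profit is the number of units of one product. The proof, a reduction from 3SAT, is given in Appendix~\ref{app}.

\begin{theorem}\label{thm:hard}
Fix $0<\varepsilon<1$ and one of the two products. On connected networks, it is NP-hard to approximate within a factor $2-\varepsilon$ the maximum sales of this product over nearly regret-proof schedules. The same holds over regret-proof schedules.
\end{theorem}

In particular, the regret-proof algorithm for $\Y$ in \cite{ccw} has the best possible constant ratio unless P${}={}$NP.

\section{The number of regretful consumers}\label{sec:number}

We turn to the second part of the question. Each tie regret that the seller is allowed secures one unit of $\N$, up to $\lfloor n/2\rfloor$ units. To see this, we stop a schedule from Corollary~\ref{cor:half} early and complete it by the reversal argument of \cite{ccw}.

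\begin{theorem}\label{thm:budget}
For every integer $r$ with $0\le r\le\lfloor n/2\rfloor$, every connected network has a nearly regret-proof schedule with at least $r$ decisions of $\N$ and at most $r$ regretful consumers.
\end{theorem}

\begin{proof}
Take a schedule with at least $r$ decisions of $\N$ whose outcome is a maximum cut. Let $A_0$ be an initial segment with exactly $r$ such decisions. Among the maximum cuts that agree with the decisions on $A_0$, choose one, $x$, with as many values $+1$ as possible. Starting from $A_0$, keep appending a consumer $v$ who would decide $x_v$, for as long as there is one. Let $A$ be the set reached.

Suppose that $A\ne V$. Every $v\notin A$ would decide $-x_v$, so $x_vf_A(v)\ge0$, with equality only if $x_v=-1$. By (F1) and the maximality of the cut, equality holds for all $v\notin A$. Negating $x$ outside $A$ then gives a maximum cut that agrees with $x$ on $A_0$ and has more values $+1$, a contradiction.

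So $x$ is the outcome of a schedule, and this schedule is nearly regret-proof. A tie regret outside $A_0$ would also contradict the choice of $x$, since that consumer's value could be changed to $+1$. Hence only the $r$ buyers of $\N$ in $A_0$ can regret.
\end{proof}

For nearly regret-proof schedules this rate is optimal up to an additive $O(\sqrt n)$. Even arbitrary regrets do not give linear sales unless there are linearly many of them.

\begin{theorem}\label{thm:many}
\begin{itemize}
\item[(i)] For every $n\ge36$ there is a connected network on $n$ nodes in which, under every nearly regret-proof schedule, all but at most $\sqrt{3n}+7$ buyers of $\N$ regret.
\item[(ii)] For all integers $n\ge2$ and $1\le r\le n$ there is a connected network on $n$ nodes in which every schedule with at most $r$ regretful consumers has at most $17\sqrt{rn}$ decisions of $\N$.
\end{itemize}
\end{theorem}

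\begin{proof}
Both networks consist of four disjoint independent sets $P,B,C,T$. Every node of $B$ is linked to every node of $P\cup C$. Every node of $T$ has one neighbor in $B$ and one in $C$, and these links are spread as evenly as possible over $B$ and over $C$. There are no other links.

(i) Let $c$ be the least positive even integer with $3c^2\ge n$, so that $c<\sqrt{n/3}+2$. Take
\[
|P|=2c+1,\qquad |B|=3c+1,\qquad |C|=c,\qquad |T|=n-6c-2 .
\]
For $n\ge36$ we have $6c+2<2\sqrt{3n}+14\le n$, so $0\le|T|\le3c^2$. Thus a node of $B$ has at most $c$ neighbors in $T$, and a node of $C$ has at most $3c$.

Consider a locally maximum cut. The nodes of $P$ have the same neighbors and odd degree, so they have a common value $\sigma$. A node of $B$ has $2c+1$ neighbors in $P$ and at most $2c$ others, so its value is $-\sigma$. A node of $C$ has $3c+1$ neighbors in $B$ and at most $3c$ others, so its value is $\sigma$. Hence every node of $T$ is tied, and regrets if she has bought $\N$. Outside $T$ there are exactly $3c+1<\sqrt{3n}+7$ buyers of $\N$.

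(ii) Let $b=\lfloor3\sqrt{rn}\rfloor+1\le4\sqrt{rn}$. If $n\le4b$, any connected network will do. Otherwise take $|P|=2b$, $|B|=|C|=b$ and $|T|=n-4b$. Each node of $B\cup C$ has at most
\[
w:=\lceil n/b\rceil\le\bigl\lceil\tfrac13\sqrt{n/r}\,\bigr\rceil\le\sqrt{n/r}
\]
neighbors in $T$. Note that $2r+w\le3\sqrt{rn}<b$.

Consider an outcome with at most $r$ regretful consumers, and call the others \emph{content}. The content nodes of $P$ have the same neighbors, so they have a common value $\sigma$. Every $v\in B$ then has $\sigma f(v)\ge(2b-2r)-b-w>0$, so the content nodes of $B$ have value $-\sigma$. Every $v\in C$ has $\sigma f(v)\le-(b-2r)+w<0$, so the content nodes of $C$ have value $\sigma$. Hence a buyer of $\N$ in $T$ either regrets or has a regretful neighbor. Each regretful consumer accounts for at most $w$ such buyers. The number of decisions of $\N$ is therefore at most $4b+rw\le17\sqrt{rn}$.
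\end{proof}

\section{Conclusion}

In every connected network, the worse of two products with negative externalities can be sold to $\lfloor n/2\rfloor$ consumers with tie regrets only, and even with a maximum cut as the outcome. More severe regret does not improve this guarantee. In some networks, however, almost every buyer in such a schedule has a tie regret.

Two questions remain open. If $r\ge1$ consumers may have regrets of any kind, the guaranteed sales of $\N$ are $\Omega(r+\sqrt n)$ for $r\le n$, by Theorem~\ref{thm:budget} and \cite{ccw}, and $O(\sqrt{rn})$ by Theorem~\ref{thm:many}. We do not know the true order. Also, Theorem~\ref{thm:hard} relies on the restriction on regret, and we do not know whether the factor $2$ can be improved when regret is ignored.

\appendix
\section*{APPENDIX}
\section{Proof of Theorem \ref{thm:hard}}\label{app}

It is NP-complete to decide the satisfiability of a CNF formula in which every clause has three literals on distinct variables \cite{gj}. We may assume that every variable occurs. Replace the formula by the conjunction of four copies on disjoint sets of variables. Then the number $M$ of clauses is a positive multiple of $4$, and each literal occurs in at most $M/4$ clauses.

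\paragraph{Construction.}
Let $q$ be the least odd integer greater than $12M^2/\varepsilon$, and put $a=(M-1)q$. Then $a$ is odd and $a>Mq/2>q$. A \emph{block} is an independent set of nodes. To \emph{join} two blocks is to add all links between them. The network consists of
\begin{itemize}
\item a block $B_\ell$ of size $a$ for each literal $\ell$, joined to $B_{\neg\ell}$;
\item a block $R$ of size $2a$;
\item a block $C_j$ of size $2q$ for each clause $j$, joined to $R$ and to the blocks of its three literals;
\item a block $D$ of size $2q$, joined to $R$;
\item a block $P$ of size $q$, joined to $R$ and to every $C_j$;
\item a block $Q$ of size $q$, joined to $D$;
\item $q$ pendant nodes attached to each node of $P\cup Q$.
\end{itemize}
The network is connected and has polynomial size. It has $2q^2$ pendant nodes. Since there are at most $6M$ literals, it has at most $6Ma+2a+2Mq+4q\le6M^2q$ other nodes.

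\paragraph{Schedule.}
A satisfying assignment lets the seller sell either product to all pendant nodes.

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, then each product has a regret-proof schedule that sells at least $2q^2$ units of it.
\end{lemma}

\begin{proof}
Fix a satisfying assignment. Let $x$ be $+1$ on $R$, $P$, $Q$ and the blocks of true literals, and $-1$ elsewhere. The pendant nodes, and the nodes in $D$, $Q$ and the blocks of true literals, have only opposite neighbors. For the other nodes,
\[
\begin{array}{ll}
f=-2Mq-2q+q<0\ \text{ on }R,\qquad & f\ge a-Mq/2>0\ \text{ on the blocks of false literals},\\[1mm]
f=2a-2Mq-q<0\ \text{ on }P,\qquad & f\ge2a-a+q>0\ \text{ on each }C_j.
\end{array}
\]
So $x_vf(v)<0$ for all $v$, and nobody regrets in $x$ or in $-x$.

Let $I$ be the union of $R$ and the blocks of true literals. Let $J$ be the union of $D$ and the blocks of false literals. Both sets are independent, and every node of either has a neighbor in the other. Scheduling $I$ and then $J$ therefore produces $x$ on $I\cup J$, and scheduling $J$ and then $I$ produces $-x$.

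In both cases continue with the clause blocks, $P$, $Q$ and the pendant nodes, in this order. In the first case, the sums that these consumers see are at least $a$, and exactly $-2q$, $-2q$ and $1$, respectively. So they decide according to $x$. In the second case all these sums are negated, and the outcome is $-x$. All pendant nodes buy $\N$ in the first schedule and $\Y$ in the second.
\end{proof}

\paragraph{Assignment.}
Conversely, every locally maximum cut encodes a truth assignment.

\begin{lemma}\label{lem:no}
If the formula is unsatisfiable, then each side of every locally maximum cut has at most $q^2+6M^2q$ nodes.
\end{lemma}

\begin{proof}
In a locally maximum cut, $x_v$ is opposite in sign to $f(v)$ whenever $f(v)\ne0$. The nodes of $R$ have the same neighbors and the odd degree $2Mq+3q$, so they have a common value. By symmetry, assume that it is $+1$. The nodes of a literal block also have the same neighbors, and their degree is $a$ plus a multiple of $2q$, which is odd. So they too have a common value. A node of $B_\ell$ has $a$ neighbors in $B_{\neg\ell}$ and at most $Mq/2<a$ others, so these two blocks have opposite values. Declare $\ell$ true if $B_\ell$ has value $+1$.

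For a node of $C_j$, the total contribution of $R$ and the literal blocks to $f$ is at least $a$ if clause $j$ is satisfied, and is $-a$ otherwise. The node has only $q<a$ other neighbors. So $C_j$ has value $-1$ if clause $j$ is satisfied, and $+1$ otherwise. Some clause is not satisfied, so every $v\in P$ has
\[
f(v)\ge2a-2q(M-1)+2q-q=q>0 .
\]
Thus $P$ has value $-1$. On the other hand, $D$ has value $-1$ because $2a>q$, and then $Q$ has value $+1$ because $2q>q$. Each pendant node is opposite to its neighbor, so exactly $q^2$ pendant nodes lie on each side.
\end{proof}

Regret-proof schedules are nearly regret-proof, and every connected network has one \cite{ccw}. For either class of schedules and either product, Lemmas~\ref{lem:yes} and~\ref{lem:no} show that the optimum is at least $2q^2$ if the formula is satisfiable, and at most $q^2+6M^2q$ otherwise. The ratio of these bounds is
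\[
\frac{2}{1+6M^2/q}>\frac{2}{1+\varepsilon/2}>2-\varepsilon,
\]
which proves Theorem~\ref{thm:hard}.\qed

\end{document}
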